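\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\title{A Posted Price Proof That Shill-Proof and\\ Non-Shill-Proof Equilibria Can Coexist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Marsh showed that, in the model of Komo, Kominers, and Roughgarden, one public auction can have a weakly shill-proof equilibrium alongside an equilibrium that is not weakly shill-proof. We give a shorter proof with a different three-position auction. The first position chooses between two lists of posted prices, and every later move accepts or rejects an offer. Later shills then have nothing to gain by accepting, and one payment formula yields the first shill's incentives, ex post monotonicity, and both revenues. The example keeps strict incentives for real bidders, positive prices, a strictly regular i.i.d.\ value distribution, and Marsh's exact expected revenues.
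\end{abstract}

\section*{Overview}
Komo, Kominers, and Roughgarden (KKR) raised the possibility that an auction is shill-proof in one equilibrium but not in another \cite{KKR}. Marsh \cite{Marsh} gave an example in which the opening bid signals whether a later position is real. We keep his signalling idea and place it in an auction that is easier to verify. After the opening bid, the item goes to the first position that accepts a posted price, and the signal affects only whether position~2 pays a premium to buy ahead of position~3. This proves all of Marsh's result, which we restate.

\begin{proposition}[Marsh]\label{prop:main}
KKR's model, with independent membership and independent private values, admits a deterministic public auction of one item among three positions that has pure perfect Bayesian equilibria $E_0$ and $E_1$ with the following properties.
\begin{enumerate}
\item $E_0$ is weakly shill-proof, at the level of complete contingent strategies, and $E_1$ is not weakly shill-proof.
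\item If positions~2 and~3 are real, a shill in position~1 strictly prefers action $0$ in $E_0$ and action $L$ in $E_1$.
\item Each decision prescribed to a real bidder is a strict best response.
\item Winning prices are positive, and both equilibria are individually rational, ex post monotone, and pruned.
\item The expected revenues are $R_0=2.08645$ and $R_1=2.15495$.
\end{enumerate}
\end{proposition}

\section{The auction}
The set $R$ of real bidders contains each of the positions $1,2,3$ independently with probability $1/2$, and the other positions are shills. Everyone sees all past actions. A real bidder knows its value but not who else is real. It receives its value minus the price if it wins, and zero otherwise. A shill knows $R$ but not the real values. It receives the seller's revenue, which is the price if a real bidder wins, and zero otherwise. Real values are drawn independently from
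\[
\begin{array}{c|ccccc}
v&0&3.5&8&10&12\\\hline
f(v)&0.2&0.4&0.1&0.2&0.1
\end{array}
\]
This distribution is strictly regular, since its virtual values $v_k-(v_{k+1}-v_k)\Pr(v>v_k)/f(v_k)$ are $-14,-1,2,9$ and, at the top value, $12$.

Position~1 plays $0$ or $L$, which selects a row of the table below. The offers in that row are made in order. The first position to accept buys at the stated price, and the auction ends.
\begin{center}
\small
\begin{tabular}{@{}cllll@{}}
\toprule
Action & First offer & Second offer & Third offer & If all are rejected\\
\midrule
$0$ & Position~2 at $3$ & Position~3 at $3$ & & No sale\\
$L$ & Position~2 at $5.4$ & Position~3 at $4$ & Position~2 at $4$ & Position~1 buys at $c$\\
\bottomrule
\end{tabular}
\end{center}
We call the offer at $5.4$ the \emph{premium offer}. The equilibrium analysis holds for any fixed price $c\in(0,3]$. We choose $c$ in Section~\ref{sec:revenue} to obtain the stated revenues.

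\section{Two equilibria}
The following rules are common to $E_0$ and $E_1$. A real position~1 plays $L$ exactly when its value is positive. At every offer except the premium offer, a real bidder accepts exactly when its value exceeds the price. Shills reject all offers. The remaining rules depend on the equilibrium.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
 & $E_0$ & $E_1$\\
\midrule
A shill in position~1 plays $L$ & never & iff $R=\{2,3\}$\\
A real position~2 accepts the premium offer & iff $v>T_0=11$ & iff $v>T_1=9$\\
\bottomrule
\end{tabular}
\end{center}
Let the \emph{recorded value} $\theta_i$ be position $i$'s value if it is real, and zero if it is a shill. Positions~2 and~3 always act like real bidders with their recorded values. In $E_e$, their total payment is therefore
\begin{equation}\label{eq:pay}
\begin{cases}
3\cdot\ind{\max(\theta_2,\theta_3)>3}&\text{after }0,\\
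4\cdot\ind{\max(\theta_2,\theta_3)>4}+1.4\cdot\ind{\theta_2>T_e}&\text{after }L.
\end{cases}
\end{equation}

\paragraph{Beliefs.}
A real bidder conditions the prior on its own information and the observed actions of the other positions. A shill conditions on $R$ and the observed actions of the real positions. These events have positive probability, even after a deviation by that bidder or by the shills, because every history occurs for some profile of three real values (see the pruning check in Section~\ref{sec:conditions}). The beliefs agree with Bayes' rule wherever it applies.

Only one posterior needs computing. Let $q_e$ be the probability that a real position~2, facing the premium offer in $E_e$, assigns to position~3 being real. In $E_0$, action $L$ has probability $0.4$ whether position~3 is real or a shill. In $E_1$, given that position~2 is real, these probabilities are $0.9$ and $0.4$, respectively. So
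\[
q_0=\frac12,\qquad q_1=\frac{0.9}{0.9+0.4}=\frac9{13}.
\]
The opening action says nothing about the value of a real position~3.

\section{Verification}
\subsection{Real bidders}
A real position~1 gets zero from action $0$. From $L$ it gets $v-c$ with positive probability, and zero otherwise. Since $0<c<3.5$, its prescribed action is strictly best. Every offer other than the premium offer is the recipient's last chance to buy, and no value equals a price, so those decisions are also strictly best.

At the premium offer, a bidder with $v<4$ strictly prefers to reject. For a bidder with $v>4$, accepting costs an extra $1.4$ and removes a probability $0.4q_e$ of losing the surplus $v-4$ to position~3. The net gain from accepting is
\[
0.4q_e(v-4)-1.4=
\begin{cases}
(v-11)/5&\text{in }E_0,\\
(18v-163)/65&\text{in }E_1.
\end{cases}
\]
For $v\in\{8,10,12\}$, this is positive if $v>T_e$ and negative otherwise, as required.

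\subsection{Shills}
A shill that accepts an offer ends the auction with zero revenue. Hence, from any history after the opening action and for any real values, rejecting every remaining offer is optimal for the shills jointly.

Only the opening action is left. If position~1 is a shill, revenue is given by \eqref{eq:pay}. A real value exceeds $3$, $4$, $T_1$, and $T_0$ with probabilities $0.8$, $0.4$, $0.3$, and $0.1$. With no real bidder, both actions earn zero. With one, action $0$ earns $3(0.8)=2.4$, while $L$ earns at most $4(0.4)+1.4(0.3)=2.02$. With two, the expected revenues satisfy
\begin{equation}\label{eq:switch}
\underbrace{4(1-0.6^2)+1.4(0.1)}_{L\text{ in }E_0:\ 2.70}
\;<\;\underbrace{3(1-0.2^2)}_{\text{action }0:\ 2.88}
\;<\;\underbrace{4(1-0.6^2)+1.4(0.3)}_{L\text{ in }E_1:\ 2.98}.
\end{equation}
The first shill's rule is thus optimal in each equilibrium, and \eqref{eq:switch} is the strict preference reversal. Both $E_0$ and $E_1$ are perfect Bayesian equilibria, with no restriction on the joint deviations available to shills.

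\subsection{Shill-proofness and KKR's conditions}\label{sec:conditions}
An equilibrium is \emph{weakly shill-proof} if, for each vector of recorded values, the complete strategy profile does not depend on which of the positions with recorded value zero are shills. This holds in $E_0$, where shills and real bidders of value zero both play $0$ in position~1 and reject every offer elsewhere. It fails in $E_1$ at $\theta=(0,8,8)$, where position~1 plays $0$ if it is real and $L$ if it is a shill.

The other three conditions concern play when all positions are real. The arguments apply to both equilibria.

\paragraph{Individual rationality.}
No bidder may end with negative utility. Here losers pay nothing, and every winner pays less than its value.

\paragraph{Ex post monotonicity.}
If one value rises and a bidder pays a positive amount afterwards, that bidder must not have paid more before. Position~1 can only pay $c$. By \eqref{eq:pay}, any other winner pays
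\[
3+\ind{\theta_1>0}\bigl(1+1.4\cdot\ind{\theta_2>T_e}\bigr),
\]
which is nondecreasing in $\theta$.

\paragraph{Pruning.}
There are three requirements (see \cite[Section~3.3]{Marsh}; the notion goes back to \cite{AL}). Each decision node must have at least two successors. Each must be reached by two value profiles that differ only in the mover's value and give different outcomes. Finally, each terminal history must be reached by some value profile.

Here every decision is binary. At the root, use $(0,0,0)$ and $(8,0,0)$. At an offer, select its row with $\theta_1\in\{0,8\}$ and give the other later position value zero. Give the recipient value $0$ or $8$, with $12$ in place of $8$ at the premium offer. Both profiles reach the offer, and the recipient wins only in the second, by accepting it. These profiles also reach all seven terminal histories, namely the five acceptances and the two in which every offer is rejected.

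\section{Revenue and interpretation}\label{sec:revenue}
Play in $E_0$ depends only on the recorded values. These are independent and exceed $3$, $4$, and $T_0$ with probabilities $0.4$, $0.2$, and $0.05$. Taking expectations in \eqref{eq:pay} and adding position~1's payment gives
\[
R_0=0.6\cdot3(1-0.6^2)+0.4\bigl[4(1-0.8^2)+1.4(0.05)+0.8^2c\bigr]=1.756+0.256c.
\]
Play in $E_1$ differs only on two disjoint events. If $\theta_1>0$ and $\theta_2=10$, which has probability $0.04$, revenue rises by $1.4$. If $R=\{2,3\}$, which has probability $1/8$, expected revenue rises by $0.1$, by \eqref{eq:switch}. Thus
\[
R_1-R_0=0.04(1.4)+0.1/8=0.0685.
\]
Taking $c=6609/5120\approx1.29$ gives exactly $R_0=2.08645$ and $R_1=2.15495$. This completes the proof of Proposition~\ref{prop:main}.\qed

\medskip
The feedback between the first shill's action and the middle bidder's belief is due to Marsh \cite{Marsh}, whose example has the same rule for the first shill and the same two posteriors. He also points to earlier coexistence in Lamy's different model of shilling \cite{Lamy}. That a shill cannot gain from a bid which ends the auction is KKR's argument for the Dutch auction \cite{KKR}. The choice between buying now and waiting at the risk of losing the item is familiar from descending price sales; see, for example, \cite{BK}.

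What is new here is the auction, and with it the shorter verification. In Marsh's auction, positions~1 and~2 have three-action menus, and position~2's choice sets the price offered to position~3. His proof accordingly compares expected revenues for the middle shill, checks monotonicity one coordinate at a time, and tabulates revenue over the eight membership sets. Here the opening action fixes every price, so the later shills need no calculation and \eqref{eq:pay} replaces the other two case analyses.

Position~2 can move twice in our auction, which Proposition~\ref{prop:main} allows. If each position is to move at most once, as in Marsh's example, let position~2 commit to its answer to the third offer when it declines the premium offer. Its three actions then pay $v-5.4$, $(1-0.4q_e)(v-4)$, and $0$, so each real type makes the same strict choice. Position~3 still faces price $4$, and a shill that commits to buy can only displace the sale to position~1. Both equilibria therefore carry over with the same outcomes.

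\begin{thebibliography}{9}
\raggedright
\bibitem{AL}
Mohammad Akbarpour and Shengwu Li.
\newblock \emph{Credible Auctions: A Trilemma}.
\newblock Econometrica 88(2):425--467, 2020.

\bibitem{BK}
Jeremy Bulow and Paul Klemperer.
\newblock \emph{Rational Frenzies and Crashes}.
\newblock Journal of Political Economy 102(1):1--23, 1994.

\bibitem{KKR}
Andrew Komo, Scott Duke Kominers, and Tim Roughgarden.
\newblock \emph{Shill-Proof Auctions}.
\newblock arXiv:2404.00475.
\newblock \url{https://arxiv.org/abs/2404.00475}.

\bibitem{Lamy}
Laurent Lamy.
\newblock \emph{Competition between auction houses: a shill bidding perspective}.
\newblock Working paper, 2008.

\bibitem{Marsh}
Benjamin Marsh.
\newblock \emph{Coexistence of Shill-Proof and Non-Shill-Proof Equilibria in a Public Auction}.
\newblock arXiv:2610.06262, October 2026.
\newblock \url{https://arxiv.org/abs/2610.06262}.
\end{thebibliography}
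\end{document}
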